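# A Counting Proof of Optimal-Policy Stability for Dissimilarity-Based Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Dissimilarity-based Markov Decision Process (DMDP) treats the state distribution of a stochastic system as the quantity to be controlled. Shen et al. (2026, Theorem 1) proved that its optimal policy makes a target distribution asymptotically stable, given a lower bound on the stage cost and an upper bound on the optimal value. Their proof turns the value into a Lyapunov function and then treats stability and attractivity separately. This paper obtains the full theorem from one count. Every step spent far from the target costs at least a fixed amount, so the total cost bounds the number of such steps. The bound is always finite, which gives attractivity. It is below one for initial distributions near the target, which gives stability. No Bellman relation, Lyapunov function, or external stability criterion is used. The same count proves the finite-dimensional stability certificates of the framework.

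## 1 Introduction

Why should a policy that minimizes total cost keep the state distribution near a target and make it converge? Shen et al. (2026) answer this question for DMDPs in their main stability theorem, Theorem 1. Its hypotheses say that being away from the target is costly and that the optimal cost from a nearby distribution is small.

Three lines of work bear on the proof. The first uses the optimal value as a Lyapunov function. This method is classical in deterministic control (Keerthi & Gilbert, 1988), was carried over to probability measures by Gros & Zanon (2022) and Kordabad & Gros (2022), and is the one Shen et al. follow. The second derives stability properties from integrals or sums along trajectories (Datko, 1970; Teel et al., 2010; Bertsekas, 2018). The third, turnpike theory, bounds the time that an optimal trajectory spends away from a steady state (McKenzie, 1976; Grüne, 2013; Grüne et al., 2017; Faulwasser & Kellett, 2021).

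Table 1 compares the proof given here with the original one and with the shortest Lyapunov proof that we know. Appendix B explains the comparison and discusses the other two lines of work.

**Table 1:** Intermediate facts about the optimal value $V_\star$ that each proof establishes (✓: needed; ✗: not needed).

| Proof | Bellman relation | Lower bound | Monotonicity in time | Summed decrease inequality | Identification of its limit |
|---|:-:|:-:|:-:|:-:|:-:|
| Shen et al. (2026, Appendix A.1) | ✓ | ✓ | ✓ | ✓ | ✓ |
| Shortened Lyapunov proof (Appendix B.1) | ✓ | ✓ | ✓ | ✓ | ✗ |
| Counting proof (this paper) | ✗ | ✗ | ✗ | ✗ | ✗ |

Let $N_\varepsilon$ be the number of steps at which the dissimilarity to the target exceeds $\varepsilon$. The hypotheses give directly

$$
N_\varepsilon\,\kappa_1(\varepsilon)\le\text{total cost}\le\kappa_2(\text{initial dissimilarity}).
$$

This is the usual turnpike estimate, and we claim no novelty for it. Our observation is that it already contains the whole theorem, stability included, because a nonnegative integer smaller than one is zero. The paper has two parts:

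- **Optimal-policy stability from one inequality.** Section 2 states the theorem with its original hypotheses and conclusion, and Appendix A.1 proves it from the definitions.
- **Finite-dimensional certificates from the same count.** Section 3 recovers Lemma 1, Theorem 2, and the stability clauses of Theorems 3–5 of Shen et al. The main proof does not depend on this part.

## 2 Dissimilarity-Based MDPs

Section 2.1 recalls the setting of Shen et al. (2026), and Section 2.2 states the theorem.

### 2.1 Distribution Dynamics and Stability

Let $\mathcal S$ be the state space, $\mathcal A$ the action space, $\tau$ a transition kernel, and $M(\mathcal S)$ the set of probability measures on $\mathcal S$. An action $\mathbf a$ sends a distribution $\rho$ to

$$
(\mathcal T_{\tau,\mathbf a}\rho)(\mathcal B)=\int_{\mathcal S}\tau(\mathcal B\mid\mathbf s,\mathbf a)\,\rho(\mathrm d\mathbf s).
$$

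A policy $\psi:M(\mathcal S)\to\mathcal A$ and an initial distribution $\rho_0$ generate the trajectory $\rho_{k+1}=\mathcal T_{\tau,\psi(\rho_k)}\rho_k$. For a stage cost $\mathcal L:M(\mathcal S)\times\mathcal A\to\mathbb R$ and a discount factor $\gamma$, set

$$
J[\psi;\rho_0]:=\sum_{k=0}^\infty\gamma^k\mathcal L[\rho_k,\psi(\rho_k)],
\qquad
V_\star[\rho_0]:=\inf_\psi J[\psi;\rho_0],
$$

where the series is required to be defined and may equal $+\infty$.

A *dissimilarity* is a nonnegative real function $\mathbb D$ of two probability measures with $\mathbb D(\rho\|\rho)=0$. Fix a target $\rho_\star$, and write $d_k:=\mathbb D(\rho_k\|\rho_\star)$ along a trajectory.

**Definition 1 (Stability).** A family of trajectories is *$\mathbb D$-asymptotically stable* with respect to $\rho_\star$ if it has both of the following properties.

- *Stability:* each $\varepsilon>0$ admits a $\delta>0$ such that every trajectory of the family with $d_0\le\delta$ has $d_k\le\varepsilon$ for all $k\ge0$.
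- *Attractivity:* $d_k\to0$ along every trajectory of the family.

A policy is $\mathbb D$-asymptotically stable on a set $\mathcal P$ if its trajectories starting in $\mathcal P$ form such a family.

The class $\mathcal K$ consists of the continuous, strictly increasing functions $\kappa:[0,\infty)\to[0,\infty)$ with $\kappa(0)=0$. They may be bounded. The proofs also allow domains of the form $[0,a)$, since only small $\varepsilon$ matter.

### 2.2 Optimal-Policy Stability

**Theorem 1 (Shen et al., 2026, Theorem 1).** *Let $\gamma=1$ and $\mathcal P:=\{\rho\in M(\mathcal S)\mid V_\star[\rho]<\infty\}$. Let $\psi_\star$ be a policy such that:*

*(i) $J[\psi_\star;\rho]=V_\star[\rho]$ for all $\rho\in\mathcal P$;*

*(ii) its trajectories starting in $\mathcal P$ remain in $\mathcal P$;*

*(iii) $\mathcal T_{\tau,\psi_\star(\rho_\star)}\rho_\star=\rho_\star$;*

*(iv) for some $\kappa_1,\kappa_2\in\mathcal K$, all its trajectories in $\mathcal P$ satisfy*

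$$
\mathcal L[\rho_k,\psi_\star(\rho_k)]\ge\kappa_1(d_k),
\qquad
V_\star[\rho_k]\le\kappa_2(d_k),
\qquad k\ge0.
$$

*Then $\psi_\star$ is $\mathbb D$-asymptotically stable on $\mathcal P$ with respect to $\rho_\star$.*

Appendix A.1 contains the proof. It does not use (iii), and it uses optimality and the upper bound in (iv) only at time zero. It therefore also covers suboptimal and time-dependent controls.

**Corollary 1.** *Let $\kappa_1,\kappa_2\in\mathcal K$. A family of trajectories driven by arbitrary actions $\mathbf a_k$ is $\mathbb D$-asymptotically stable if each member satisfies*

$$
\mathcal L[\rho_k,\mathbf a_k]\ge\kappa_1(d_k)\quad(k\ge0),
\qquad
\sum_{k=0}^\infty\mathcal L[\rho_k,\mathbf a_k]\le\kappa_2(d_0).
\tag{1}
$$

Appendix B.3 gives a family that satisfies (1) but has no Lyapunov function with the usual two-sided bounds.

## 3 Finite-Dimensional Stability Certificates

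Shen et al. also represent distributions as $\rho_\omega$ with a finite-dimensional parameter $\omega$. Let $\Omega_{\mathsf c}$ be a set of parameters containing $\omega_\star$, where $\rho_{\omega_\star}=\rho_\star$, and write $r(\omega):=\|\omega-\omega_\star\|$. Their compatibility condition is the following.

**Assumption 1.** There are $\alpha_1,\alpha_2\in\mathcal K$ with $\alpha_1(r(\omega))\le\mathbb D(\rho_\omega\|\rho_\star)\le\alpha_2(r(\omega))$ on $\Omega_{\mathsf c}$.

**Proposition 1.** *Let Assumption 1 hold, let $\overline\alpha,\sigma\in\mathcal K$, and let $W$ satisfy $0\le W(\omega)\le\overline\alpha(r(\omega))$ on $\Omega_{\mathsf c}$. Consider any family of sequences $(\omega_k)$ in $\Omega_{\mathsf c}$ with*

$$
W(\omega_{k+1})-W(\omega_k)\le-\sigma(r(\omega_k)),\qquad k\ge0.
\tag{2}
$$

*Then the trajectories $\rho_k=\rho_{\omega_k}$ form a $\mathbb D$-asymptotically stable family.*

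The proof is in Appendix A.3. The proposition yields the following results of Shen et al. (2026).

- **Certificate transfer (their Lemma 1).** Take the sequences generated by one closed-loop map. Their further hypotheses of continuity, a class-$\mathcal K$ lower bound on $W$, and a fixed point are not used.
- **Rotated optimal control (their Theorem 2).** Along the optimal closed loop, that theorem assumes $0\le U_\star^{\mathsf R}\le\kappa_2\circ r$ and
$$
U_\star^{\mathsf R}(\omega_k)-U_\star^{\mathsf R}(\omega_{k+1})=\ell^{\mathsf R}(\omega_k,\phi_\star(\omega_k))\ge\kappa_1(r(\omega_k)),
$$
where $U_\star^{\mathsf R}$ and $\ell^{\mathsf R}$ are the rotated value and stage cost, and $\phi_\star$ is the optimal policy. Take $W=U_\star^{\mathsf R}$, $\overline\alpha=\kappa_2$, and $\sigma=\kappa_1$.
- **Learned policies (the stability clauses of their Theorems 3–5).** These clauses concern the case in which (2) holds on a specified event, with $W$ the rotated value or a learned surrogate. Apply the proposition to each outcome in that event. The error estimates that precede these clauses are separate statements, which we leave unchanged.

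## 4 Conclusion

For each tolerance, attractivity asks for finitely many steps outside it, and stability asks for none when the initial distribution is close enough to the target. The hypotheses of the DMDP stability theorem bound this number directly, so one inequality proves both properties. When a Lyapunov certificate is supplied, its initial value takes the place of the total cost and the same count applies.

## Appendix A: Proofs of the Results

### A.1 Proof of Theorem 1

**Theorem 1 (restated).** *If $\gamma=1$ and (i)–(iv) hold, then $\psi_\star$ is $\mathbb D$-asymptotically stable on $\mathcal P$.*

*Proof.* Let $\rho_0\in\mathcal P$ and $\varepsilon>0$, and let $N_\varepsilon\in\{0,1,\dots,\infty\}$ be the number of indices $k\ge0$ with $d_k>\varepsilon$. By (ii) and (iv), every stage cost along the trajectory is nonnegative, and each of these $N_\varepsilon$ steps costs at least $\kappa_1(\varepsilon)>0$. Hence, by (i) and (iv),

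$$
N_\varepsilon\,\kappa_1(\varepsilon)
\le\sum_{k=0}^\infty\mathcal L[\rho_k,\psi_\star(\rho_k)]
=V_\star[\rho_0]
\le\kappa_2(d_0).
\tag{3}
$$

Thus $N_\varepsilon$ is finite for every $\varepsilon>0$, which means that $d_k\to0$.

Choose $\delta>0$, independently of $\rho_0$, with $\kappa_2(\delta)<\kappa_1(\varepsilon)$. If $d_0\le\delta$, then (3) gives $N_\varepsilon<1$, which means that $d_k\le\varepsilon$ for all $k\ge0$. ∎

### A.2 Proof of Corollary 1

**Corollary 1 (restated).** *A family of trajectories satisfying (1) is $\mathbb D$-asymptotically stable.*

*Proof.* The two conditions in (1) give $N_\varepsilon\,\kappa_1(\varepsilon)\le\kappa_2(d_0)$. Nothing else is used after (3) in Appendix A.1. ∎

### A.3 Proof of Proposition 1

**Proposition 1 (restated).** *Under Assumption 1 and $0\le W\le\overline\alpha\circ r$, the sequences in $\Omega_{\mathsf c}$ that satisfy (2) induce a $\mathbb D$-asymptotically stable family.*

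*Proof.* Given $\varepsilon>0$, choose $\eta>0$ with $\alpha_2(\eta)\le\varepsilon$. Then $d_k>\varepsilon$ forces $r(\omega_k)>\eta$. Summing (2) and using $W\ge0$ gives

$$
N_\varepsilon\,\sigma(\eta)\le\sum_{k=0}^\infty\sigma(r(\omega_k))\le W(\omega_0)\le\overline\alpha(r(\omega_0)).
$$

So $N_\varepsilon$ is finite for every $\varepsilon>0$, and $d_k\to0$. Choose $b>0$ with $\overline\alpha(b)<\sigma(\eta)$, and set $\delta:=\alpha_1(b)$. If $d_0\le\delta$, then $r(\omega_0)\le b$ by Assumption 1, and hence $N_\varepsilon<1$. ∎

## Appendix B: Technical Comparison with Earlier Arguments

### B.1 Relation to Lyapunov Proofs

Write $V_k:=V_\star[\rho_k]$ and $L_k:=\mathcal L[\rho_k,\psi_\star(\rho_k)]$. The proof of Shen et al. has five steps.

1. Obtain the Bellman relation $V_k=L_k+V_{k+1}$.
2. Show that $V_k$ is nonnegative, nonincreasing, and at least $\kappa_1(d_k)$.
3. Deduce stability from $\kappa_1(d_k)\le V_k\le V_0\le\kappa_2(d_0)$.
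4. Suppose that $\lim_k V_k>0$, bound $d_k$ away from zero, and sum the decrease inequality to reach a contradiction.
5. Deduce that $\kappa_1(d_k)\to0$, and then that $d_k\to0$.

A standard shortening, which they use for their Lemma 1, replaces step 4 by telescoping to $\sum_k\kappa_1(d_k)\le V_0$. This is the second row of Table 1. Alternatively, one can quote a Lyapunov lemma for measures, such as Lemma 1 of Kordabad & Gros (2022), which is stated for unbounded comparison functions and attributed there to Gros and Zanon. Doing so moves steps 3–5 into the cited lemma.

Even the shortened proof takes a detour. The value $V_0$ is a series by hypothesis, step 1 converts that series into a difference equation, and telescoping converts it back. Inequality (3) uses the series as given. It never involves $V_k$ for $k\ge1$, so steps 1, 2, and 4 disappear, and both conclusions are read off from the count.

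### B.2 Relation to Summability Criteria and Turnpike Estimates

The idea of replacing a Lyapunov function by a bound on a sum is established. Teel et al. (2010) characterize uniform asymptotic stability of closed sets for difference inclusions in $\mathbb R^n$ by such bounds, and Bertsekas (2018) defines stable policies through the finiteness of a sum. Corollary 1 is an elementary criterion of this kind, and versions of it may well be folklore. Its proof by counting needs no topology on the state space and no passage from $\kappa_1(d_k)\to0$ back to $d_k\to0$.

Dividing a cost bound by the least cost of a step outside a neighborhood is the standard proof of the turnpike property (Grüne, 2013). Faulwasser & Kellett (2021) use the continuous-time, infinite-horizon form of this estimate in the proof of their Proposition 6. They obtain attractivity from Barbalat's lemma (Theorem 2) and stability from a Lyapunov function (Theorem 4). In continuous time the estimate alone cannot exclude a brief excursion. In discrete time an excursion lasts at least one step, which is why (3) suffices.

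### B.3 An Example without a Lyapunov Certificate

The following example shows that the count uses strictly less than a Lyapunov certificate with two-sided bounds. Let $\mathcal S=[0,2]$, and let the state move deterministically, regardless of the action, under the Borel map

$$
G(1+1/n)=1/n,\qquad G(1/n)=1\qquad(n=2,3,\dots),
$$

with $G(s)=0$ at all other points. Let $\mu_s$ be the point mass at $s$, let $\rho_\star=\mu_0$, and let $\mathbb D$ be the $1$-Wasserstein distance, so that $\mathbb D(\mu_s\|\rho_\star)=s$. Take $\mathcal L[\rho,\mathbf a]=\mathbb D(\rho\|\rho_\star)$.

Consider the trajectories starting from $\mu_s$ with $s\notin\{1/2,1/3,\dots\}$. The total cost is $(1+1/n)+1/n+1=2s$ if $s=1+1/n$ with $n\ge2$, and it is $s$ otherwise. Hence (1) holds with $\kappa_1(t)=t$ and $\kappa_2(t)=2t$, and this family is $\mathbb D$-asymptotically stable.

Suppose that a functional $W$ were nonincreasing along these trajectories and satisfied $\beta_1(d_k)\le W[\rho_k]\le\beta_2(d_k)$ for some $\beta_1,\beta_2\in\mathcal K$. The step from $1/n$ to $1$ would give

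$$
0<\beta_1(1)\le W[\mu_1]\le W[\mu_{1/n}]\le\beta_2(1/n)\qquad\text{for all }n\ge2.
$$

This is impossible, since $\beta_2(1/n)\to0$.
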